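# On the Largest Gain from Off-Diagonal Kernel Blocks in Regularized Non-Causal FIR Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-causal simulation-induced (NCSI) kernel of Fang and Chen couples the causal and anti-causal parts of the impulse response, and it outperforms existing block-diagonal kernels in simulations. We determine how much such coupling can gain, whatever the kernel. We consider finite impulse response (FIR) models with white noise and measure the mean square output error. The comparison is with all block-diagonal kernels, which may depend on the input and the noise variance. For every input and sample size, coupling reduces the average error by a factor of at most $(3+\sqrt5)/2$, which is the golden ratio in root mean square terms. The factor is $3.119\ldots$ for the worst case over a bounded set of systems, and $4$ if one block-diagonal kernel must compete on all systems at once. NCSI kernels approach all three factors on inputs generated by slow plants, so none can be lowered. We also obtain the sharp factors for any number of blocks, and show that no input-independent factor exists for the impulse response error.

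## 1 Introduction

The kernel-based regularization method (KRM) estimates an impulse response by penalized least squares, with a kernel that expresses prior knowledge [4, 8]. Blanken and Oomen [2] applied it to non-causal systems, which appear when a non-minimum phase plant is inverted for feedforward control. A non-causal kernel has a causal block, an anti-causal block, and off-diagonal blocks that couple the two. The diagonal blocks can be designed as one-sided kernels, so the coupling is what is new in the non-causal problem.

Fang and Chen [7] extended the simulation-induced construction of [3] and obtained the NCSI kernel. In their experiments it improves on block-diagonal kernels, and they attribute part of the improvement to its off-diagonal blocks. This leaves open how much a still better choice of those blocks could achieve.

In this paper, we answer this question with sharp constants. The contributions are as follows:

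1. For FIR models and the mean square output error, we bound the gain of any kernel over the class of block-diagonal kernels. The bounds hold for every input, in the average, worst-case and pointwise senses (Theorem 3.1).
2. We construct inputs on which NCSI kernels approach all three bounds. This requires a lower bound on the error of every block-diagonal kernel (Theorem 3.2).
3. We find the sharp factor for orthogonal regressor blocks. We also show that the largest gain in average impulse response error grows linearly with the condition number (Propositions 3.1 and 3.2).

The closest results known to us compare truncation with shrinkage. Donoho, Liu and MacGibbon [6] bound the minimax loss of truncated series estimators. Dhillon et al. [5] show that least squares on the leading principal components is within a factor 4 of ridge regression. We borrow their idea of discarding strongly shrunk directions. Their estimators are diagonal in a common basis, whereas our blocks span subspaces at arbitrary angles. Coupled and uncoupled oracle risks are compared in [10] for particular multi-task penalties, under decay assumptions. We also use kernels whose variance tends to infinity on a subspace, a standard device, see e.g. [1].

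Section 2 gives the background and states the problem. Section 3 contains the results, Section 4 works out a first order example, and Section 5 concludes. The proofs are collected in the appendix.

## 2 Background and Problem Statement

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

### 2.1 Non-Causal System Identification

We use the non-causal FIR model with which the estimates of [7] are computed:
$$y(t)=\sum_{\tau\in\mathcal T}\theta_\tau u(t-\tau)+V_t,\qquad \mathcal T=\{-n_a,\dots,n_c\}.$$
With $n=n_a+n_c+1$ and $N$ outputs, this is
$$Y=\Psi\theta+V,\qquad \Psi\in\mathbb R^{N\times n},\qquad \Psi_{t,\tau}=u(t-\tau). \tag{1}$$
The noise $V$ has mean zero and covariance $\sigma^2I$, with $\sigma>0$. The matrix $\Psi$ is fixed. A random input is assumed independent of $V$, and we condition on it.

In inverse model control, $u=P(q)y_0$, where $q$ is the forward shift, $P$ is the plant and $y_0$ is its excitation. The input $u$ can therefore be strongly colored.

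### 2.2 Kernel-Based Regularization Method

Let $\mathcal K$ be the set of positive semidefinite matrices indexed by $\mathcal T$. The estimate with kernel $K\in\mathcal K$ is
$$\hat\theta_K=K\Psi^T(\Psi K\Psi^T+\sigma^2I)^{-1}Y .$$
The NCSI kernel [7], with nominal impulse response $g_0$ and uncertainty profile $b$, is
$$K(t,s)=\sum_{i\in\mathbb Z}b^2(i)\,g_0(t-i)\,g_0(s-i). \tag{2}$$

Put
$$Q=\Psi K\Psi^T/\sigma^2,\qquad A=Q(I+Q)^{-1},\qquad f=\Psi\theta/\sigma . \tag{3}$$
Then $\Psi\hat\theta_K=AY$. The normalized mean square output error, or *risk*, is
$$R(K,\theta)=\sigma^{-2}\,\mathbb E|\Psi(\hat\theta_K-\theta)|^2=|(I-A)f|^2+\|A\|_F^2 . \tag{4}$$

For a nonempty bounded set $\Theta$, let $R_{\rm wc}(K,\Theta)=\sup_{\theta\in\Theta}R(K,\theta)$. For a random $\theta$, independent of $V$ and with $\mathbb E\theta\theta^T=\Sigma$, let $R_{\rm av}(K,\Sigma)=\mathbb E R(K,\theta)$. A single system is a special case of both.

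Since $\hat\theta_\Sigma$ is the linear minimum mean square error estimate,
$$\min_{K\in\mathcal K}R_{\rm av}(K,\Sigma)=R_{\rm av}(\Sigma,\Sigma)=\sum_i\frac{\lambda_i}{1+\lambda_i}, \tag{5}$$
where the $\lambda_i$ are the eigenvalues of $\Psi\Sigma\Psi^T/\sigma^2$. For a single system, $\Sigma=\theta\theta^T$ is the optimal kernel of [4, 7].

### 2.3 Problem Statement

Partition $\mathcal T$ into $\ell\ge2$ nonempty blocks $\mathcal T_1,\dots,\mathcal T_\ell$, and write
$$k=\ell-1$$
throughout. Let $\mathcal K_{\rm bd}$ consist of the kernels with $K(t,s)=0$ whenever $t$ and $s$ lie in different blocks.

The main case is the split into $\{t<0\}$ and $\{t\ge0\}$, used by the block-diagonal tuned/correlated (TC) kernel of [2]. The block-diagonal diagonal/correlated (DC) kernel of [7] also separates $t=0$, which gives $\ell=3$.

We ask three questions:

1. By what factor can a kernel in $\mathcal K$ outperform the class $\mathcal K_{\rm bd}$?
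2. Can NCSI kernels reach that factor?
3. How does the answer depend on the input and on the error measure?

## 3 Limits of Non-Causal Kernel Design

We show that removing the coupling costs at most $k$ units of risk for each direction that an estimator uses, and that some inputs force this cost.

### 3.1 Removing the Off-Diagonal Blocks

**Lemma 3.1.** For every $\Psi$, $K\in\mathcal K$ and $\varepsilon>0$, there is $K'\in\mathcal K_{\rm bd}$ such that
$$R(K',\theta)\le(1+\varepsilon)\big(R(K,\theta)+k\operatorname{rank}Q\big)\qquad\text{for all }\theta\in\mathbb R^n .$$

The rank may be large, so the lemma will be applied after the weak directions of $K$ have been discarded. To state the resulting constants, define
$$\psi(\lambda)=\min\Big\{\lambda,\ k+\frac{\lambda}{1+\lambda}\Big\},\qquad \lambda_*=\frac{k+\sqrt{k^2+4k}}2 .$$
Let $v$ solve the Euler equation
$$k\,t^2v''(t)+2v(t)=0,\qquad v(1)=0,\quad v'(1)=-1 . \tag{6}$$
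Both characteristic exponents have positive real part, so $v(0+)=0=v(1)$. Hence $v'$ has a largest zero $t_*$ in $(0,1)$. Put $v_*=v(t_*)$ and
$$\alpha_\ell=1+\lambda_*,\qquad \beta_\ell=\frac{\ell}{1-2t_*v_*},\qquad \gamma_\ell=(1+\sqrt k)^2 . \tag{7}$$

For $k<8$, set $\omega=\sqrt{2/k-1/4}$. Then $v(t)=\omega^{-1}\sqrt t\,\sin(\omega\ln(1/t))$ and $t_*=e^{-\arctan(2\omega)/\omega}$. This gives the following values.

| $\ell$ | $\alpha_\ell$ | $\beta_\ell$ | $\gamma_\ell$ |
|---|---|---|---|
| 2 | $\frac{3+\sqrt5}{2}\approx2.618$ | $2\big/\big(1-\sqrt2\,e^{-3\arctan(\sqrt7)/\sqrt7}\big)\approx3.120$ | $4$ |
| 3 | $2+\sqrt3\approx3.732$ | $3\big/\big(1-2e^{-\pi/\sqrt3}\big)\approx4.451$ | $3+2\sqrt2\approx5.828$ |

**Theorem 3.1.** The following hold for every $\Psi$, every $\sigma>0$ and every partition into $\ell$ blocks.

(a) *Average risk.* For every $\Sigma\succeq0$, with $\lambda_i$ as in (5),
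$$\inf_{K\in\mathcal K_{\rm bd}}R_{\rm av}(K,\Sigma)\le\sum_i\psi(\lambda_i)\le\alpha_\ell\min_{K\in\mathcal K}R_{\rm av}(K,\Sigma).$$

(b) *Worst-case risk.* For every nonempty bounded $\Theta$,
$$\inf_{K\in\mathcal K_{\rm bd}}R_{\rm wc}(K,\Theta)\le\beta_\ell\inf_{K\in\mathcal K}R_{\rm wc}(K,\Theta).$$

(c) *Pointwise risk.* For every $K\in\mathcal K$ and $\varepsilon>0$, there is $K'\in\mathcal K_{\rm bd}$ with
$$R(K',\theta)\le(\gamma_\ell+\varepsilon)R(K,\theta)\qquad\text{for all }\theta\in\mathbb R^n .$$

**Remark 3.1.** If $\theta\sim\mathcal N(0,\Sigma)$ and the noise is Gaussian, then $\hat\theta_\Sigma$ is the conditional mean. Part (a) then bounds the gain of every estimator, including those with hyper-parameters tuned by empirical Bayes. In part (c), $K'$ depends on $K$, $\Psi$, $\sigma$ and $\varepsilon$, but not on $\theta$ or $Y$. Every kernel family thus has a block-diagonal counterpart with the same hyper-parameters.

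**Remark 3.2.** The diagonal blocks in Theorem 3.1 are unrestricted. The theorem isolates the contribution of the coupling. It does not bound the gain over a particular family, such as the block-diagonal TC kernels.

### 3.2 A Lower Bound for Block-Diagonal Kernels

Let $\mathcal U_j$ be the span of the columns of $\Psi$ indexed by $\mathcal T_j$, and let $\mathcal U_{-j}=\sum_{i\ne j}\mathcal U_i$. The difficult outputs are those that cannot be approximated once any block is omitted.

**Definition 3.1.** A matrix $Z\in\mathbb R^{N\times m}$ with $Z^TZ=I$ is *$\delta$-separated* if $|Z^Te|\le\delta|e|$ for every $j$ and every $e\in\mathcal U_{-j}$.

For a symmetric $m\times m$ matrix $B$ and $x\in\mathbb R^m$, put
$$\rho(B,x)=|(I-B)x|^2+\|B\|_F^2+k\operatorname{rank}B . \tag{8}$$
The next lemma is a converse to Lemma 3.1.

**Lemma 3.2.** Let $0<\varepsilon<1$, and let $Z$ be $\delta$-separated with $\delta=\varepsilon^2/(3\ell)$. For every $K\in\mathcal K_{\rm bd}$, there is $0\preceq B\preceq I$ such that
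$$|(I-A)Zx|^2+\|A\|_F^2\ge(1-\varepsilon)^2\rho(B,x)\qquad\text{for all }x\in\mathbb R^m .$$

### 3.3 NCSI Kernels That Approach the Limits

Separation arises in inverse model control. Call the partition *$m$-admissible* if $m$ divides $n$ and each block is an interval of at least $m$ lags. Put $d=n/m-1$. For $0<p<1$, consider the stable causal plant and its inverse
$$P(q)=\frac{q^{-n_a}}{(1-pq^{-m})^d},\qquad G_0(q)=\frac1{P(q)} . \tag{9}$$
Let $u=P(q)y_0$ be stationary, where $y_0$ is white Gaussian noise of unit variance. We say that a statement holds *for slow plants* if, for every $p$ close enough to 1, it almost surely holds for all large $N$.

Let $g_0$ be the impulse response of $G_0$. Let $F\in\mathbb R^{n\times m}$ have the columns $g_0(\cdot-i)$, $0\le i<m$, all of which are supported in $\mathcal T$. For diagonal matrices $\Lambda,D\succeq0$, define
$$K_\Lambda=\frac{\sigma^2}{N}F\Lambda F^T,\qquad \Theta_D=\Big\{\frac{\sigma}{\sqrt N}FDw:\ |w|\le1\Big\}.$$
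Thus $K_\Lambda$ is an NCSI kernel (2) with $b$ supported on $\{0,\dots,m-1\}$. The set $\Theta_D$ is the unit ball of the reproducing kernel Hilbert space of $K_{D^2}$.

**Lemma 3.3.** Let the partition be $m$-admissible, and let $\delta>0$. For every $p$, the matrix $S=(F^T\Psi^T\Psi F/N)^{1/2}$ tends to $I$ almost surely as $N\to\infty$. Moreover, $Z=N^{-1/2}\Psi FS^{-1}$ is $\delta$-separated for slow plants.

**Theorem 3.2.** For every $\ell\ge2$, the three constants of Theorem 3.1 are best possible. More precisely, each inequality below holds for slow plants (9), on any $m$-admissible partition into $\ell$ blocks.

(a) If $C<\alpha_\ell$, $m\ge1$ and $\Lambda=\lambda_*I$, then
$$\inf_{K\in\mathcal K_{\rm bd}}R_{\rm av}(K,K_\Lambda)>C\,R_{\rm av}(K_\Lambda,K_\Lambda).$$

(b) If $C<\beta_\ell$, there are $m$, $\Lambda$ and $D$, depending only on $C$ and $\ell$, such that
$$\inf_{K\in\mathcal K_{\rm bd}}R_{\rm wc}(K,\Theta_D)>C\,R_{\rm wc}(K_\Lambda,\Theta_D).$$

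(c) If $C<\gamma_\ell$, $m=1$ and $\Lambda=\sqrt k$, then every $K\in\mathcal K_{\rm bd}$ satisfies
$$R(K,\theta)>C\,R(K_\Lambda,\theta)\qquad\text{for some }\theta .$$

**Remark 3.3.** Nominal models in [7] are proper. The model $G_0(q)/(1-q^n/2)$ is proper and has no poles on the unit circle. Its impulse response differs from $g_0$ only at lags $t\le-n_a-m$, so it gives exactly the same $K_\Lambda$ on $\mathcal T$.

**Remark 3.4.** Part (a) does not depend on the whole system being small. Keep the input and $\sigma$ fixed, and take the multiplicative uncertainty model $G_0(1+G_\Delta)$, with $\Sigma=g_0g_0^T+K_\Lambda$. Adding $g_0g_0^T$ does not decrease any average risk. By eigenvalue interlacing, it increases (5) by at most 1. Since $R_{\rm av}(K_\Lambda,K_\Lambda)\to m\lambda_*/(1+\lambda_*)$, the ratio still approaches $\alpha_\ell$ for large $m$.

### 3.4 Other Inputs and Error Measures

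The three constants coincide when the regressor blocks are orthogonal.

**Proposition 3.1.** If $\mathcal U_1,\dots,\mathcal U_\ell$ are nonzero and mutually orthogonal, the best factor in each of the three comparisons of Theorem 3.1 is $\ell$.

Next, for a weight $W\succ0$ and $\mathbb E\theta\theta^T=\Sigma$, let
$$R_W(K,\Sigma)=\mathbb E(\hat\theta_K-\theta)^TW(\hat\theta_K-\theta).$$

**Proposition 3.2.**

(a) If $c\,\Psi^T\Psi\preceq W\preceq\kappa c\,\Psi^T\Psi$ for some $c>0$, then
$$\inf_{K\in\mathcal K_{\rm bd}}R_W(K,\Sigma)\le(1+\lambda_*\kappa)\min_{K\in\mathcal K}R_W(K,\Sigma).$$

(b) Take the blocks $\{-1\}$ and $\{0\}$, $\theta=(1,1)^T$, $W=I$ and $u=(q-p)^{-1}y_0$, with $p\in(0,1)$ and $\sigma$ fixed. Almost surely as $N\to\infty$, the condition number of $\Psi^T\Psi$ tends to $\kappa=(1+p)/(1-p)$, and the ratio of the two optimal risks in (a) tends to $1+\kappa$.

**Remark 3.5.** The two scores of [7] therefore behave differently. The model fit is based on $W=I$, for which no input-independent factor exists. Now suppose that $\theta$ is the exact inverse of $P$ and that the reference is white with unit variance. The mean square tracking error is then $R_W$ with $W=\lim_N\Psi^T\Psi/N$. For fixed $n$ we may take $\kappa\to1$, and the bound tends to $\alpha_\ell$.

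## 4 A Worked Example

### 4.1 Test System

For the split into causal and anti-causal parts, a first order plant already gives the golden ratio. Fix any $n_a\ge1$ and $n_c\ge0$, and let
$$P(q)=\frac1{q-p},\qquad G_0(q)=q-p,\qquad \theta=g_0,\qquad \sigma^2=N/\lambda .$$
Here $\lambda>0$ is the total signal-to-noise ratio. The noise-free output is $u(t+1)-pu(t)=y_0(t)$.

This output is uncorrelated with the causal regressors $u(t),u(t-1),\dots$. The anti-causal regressors span the same space as the uncorrelated variables $u(t+1),y_0(t+1),\dots,y_0(t+n_a-1)$. Only the first of these is correlated with $y_0(t)$, and the correlation coefficient is $\sqrt{1-p^2}$. By ergodicity, the conclusion of Lemma 3.3 holds with $F=g_0$.

Theorem 3.1(a) and inequality (A.7) below now show that, for slow plants, the best block-diagonal risk is arbitrarily close to $\psi(\lambda)$. The optimal kernel $g_0g_0^T$ has the form (2), and its risk tends to $\lambda/(1+\lambda)$.

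### 4.2 Results and Take-home Messages

The limiting values are as follows.

| $\lambda$ | 0.5 | 1 | $(1+\sqrt5)/2$ | 4 | 100 |
|---|---|---|---|---|---|
| optimal kernel | 0.333 | 0.5 | 0.618 | 0.8 | 0.990 |
| best block-diagonal kernel | 0.5 | 1 | 1.618 | 1.8 | 1.990 |
| ratio | 1.5 | 2 | **2.618** | 2.25 | 2.01 |

- A block-diagonal kernel has two options. It can ignore the data, at cost $\lambda$. Or it can pay one extra unit of variance to fit the nearly common direction of $u(t)$ and $u(t+1)$, which gives it access to their difference. The golden ratio is the point at which the two costs agree.
- The diagonal blocks must be redesigned when the coupling is removed. If the off-diagonal entries of $g_0g_0^T$ are simply deleted, then $\|Q\|$ is asymptotically at least $\lambda/(1-p^2)$. The risk is then at least 1 in the limit $p\to1$, and the ratio is unbounded as $\lambda\to0$.

## 5 Conclusion

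We determined the largest possible gain in output error from off-diagonal kernel blocks in regularized FIR identification. For two blocks, the root mean square gain is at most $1.618\ldots$ on average, $1.766\ldots$ in the worst case and $2$ pointwise. NCSI kernels approach each value, so no other design has a larger maximal gain. Any larger improvement in these risks over a given block-diagonal family means that its diagonal blocks can be improved. We have not compared two families that are both tuned from data on a fixed system.

## Appendix

We use three elementary facts.

First, the matrices $Q$ in (3) are exactly the positive semidefinite matrices with range in $\operatorname{range}\Psi$. Those arising from $\mathcal K_{\rm bd}$ are exactly the sums $\sum_jQ_j$ with $Q_j\succeq0$ and $\operatorname{range}Q_j\subset\mathcal U_j$. In both cases the kernel is recovered by pseudo-inversion.

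Second, let $M,M'\succeq0$, and let $\Pi$ be the orthogonal projection onto $\ker M'$. Block inversion gives
$$\lim_{\tau\to\infty}(I+M+\tau M')^{-1}=\Pi(I+\Pi M\Pi)^{-1}\Pi . \tag{A.1}$$

Third, put $T=(I+Q)^2-I$ and $\chi(s)=(1-(1+s)^{-1/2})^2$. Then $T$ has the same range as $Q$, and for every orthogonal projection $\Pi$,
$$(I-A)^2=(I+T)^{-1},\qquad \operatorname{tr}\chi(\Pi T\Pi)\le\operatorname{tr}\chi(T)=\|A\|_F^2 . \tag{A.2}$$
The inequality holds because $\chi$ is increasing and each ordered eigenvalue of $\Pi T\Pi$ is at most the corresponding eigenvalue of $T$.

### A.1 Proof of Lemma 3.1

Let $r=\operatorname{rank}Q$. If $r=0$, take $K'=0$. Otherwise write $T=XX^T$, where $X$ has $r$ columns. Split $X=\sum_{j=1}^\ell X_j$ with $\operatorname{range}X_j\subset\mathcal U_j$.

Put $M'=\sum_{j\le k}X_jX_j^T$, and let $\Pi$ project orthogonally onto $\ker M'$. Then $\operatorname{rank}(I-\Pi)\le kr$ and $\Pi X=\Pi X_\ell$.

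The matrix $\tilde Q=(I+\Pi T\Pi)^{1/2}-I$ is positive semidefinite and has the same range as $\Pi X_\ell$. Hence $\tilde Q=\Pi X_\ell HX_\ell^T\Pi$ for some $H\succeq0$. For every $\tau>0$, the matrix
$$Q^{(\tau)}=X_\ell HX_\ell^T+\tau M'$$
arises from a block-diagonal kernel. Let $A^{(\tau)}$ be the corresponding matrix in (3). By (A.1),
$$I-A^{(\tau)}\longrightarrow E:=\Pi(I+\Pi T\Pi)^{-1/2}\Pi .$$

Since $\Pi$ commutes with $\Pi T\Pi$, a second use of (A.1) gives
$$E^2=\lim_{\tau\to\infty}(I+T+\tau M')^{-1}\preceq(I+T)^{-1}=(I-A)^2 .$$
Also, by (A.2),
$$\|I-E\|_F^2=\operatorname{rank}(I-\Pi)+\operatorname{tr}\chi(\Pi T\Pi)\le kr+\|A\|_F^2 .$$

We have $(I-A)^2\succ0$ and $kr>0$. Therefore, for large $\tau$,
$$(I-A^{(\tau)})^2\preceq(1+\varepsilon)(I-A)^2,\qquad \|A^{(\tau)}\|_F^2\le(1+\varepsilon)(kr+\|A\|_F^2).$$
The claim follows from (4). ∎

### A.2 Proof of Theorem 3.1

**Part (a).** Let $Q$ be the spectral part of $\Psi\Sigma\Psi^T/\sigma^2$ with eigenvalues above $\lambda_*$. Its average risk plus $k\operatorname{rank}Q$ equals
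$$\sum_{\lambda_i\le\lambda_*}\lambda_i+\sum_{\lambda_i>\lambda_*}\Big(k+\frac{\lambda_i}{1+\lambda_i}\Big)=\sum_i\psi(\lambda_i),$$
because $\lambda_*^2=k(1+\lambda_*)$. Lemma 3.1 gives the first inequality. The second follows from (5), since for $\lambda>0$,
$$\frac{\psi(\lambda)}{\lambda/(1+\lambda)}=\min\Big\{1+\lambda,\ 1+k+\frac k\lambda\Big\}\le1+\lambda_* .$$

**Thresholding.** Fix $K\in\mathcal K$, and let $\xi_i\in(0,1]$ be the eigenvalues of $I-A$. For $t\in(0,1]$, replace each $\xi_i$ by $\min\{1,\xi_i/t\}$, keeping the eigenvectors. The resulting matrix $I-A_t$ also arises from a kernel, and
$$(I-A_t)^2\preceq t^{-2}(I-A)^2,\qquad \|A_t\|_F^2+k\operatorname{rank}A_t=\sum_ih(\xi_i,t),$$
where
$$h(\xi,t)=\mathbf 1\{\xi<t\}\big(k+(1-\xi/t)^2\big).$$
By Lemma 3.1, for each $t$ and $\varepsilon>0$ there is $K'\in\mathcal K_{\rm bd}$ such that, for all $\theta$,
$$R(K',\theta)\le(1+\varepsilon)\Big(t^{-2}|(I-A)f|^2+\sum_ih(\xi_i,t)\Big). \tag{A.3}$$

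**Part (c).** Take $t=1/(1+\sqrt k)$, so that $t^{-2}=\gamma_\ell$. For $\xi<t$,
$$h(\xi,t)\le(\sqrt k+1-\xi/t)^2=\gamma_\ell(1-\xi)^2 .$$
Since $\|A\|_F^2=\sum_i(1-\xi_i)^2$, the claim follows from (A.3).

**Part (b).** We average over the threshold $t$. On $[t_*,1)$ we have $v>0$, and hence $v''<0$. Integration by parts and (6) give
$$\int_{t_*}^1t^2v''\,dt=-1+2t_*v_*+2\int_{t_*}^1v\,dt=-1+2t_*v_*-k\int_{t_*}^1t^2v''\,dt .$$
Thus $1-2t_*v_*>0$, and $d\mu=-\beta_\ell t^2v''(t)\,dt$ is a probability measure on $[t_*,1]$.

Equation (6) also implies
$$\big(kt^2+(t-\xi)^2\big)v''(t)=\frac{d}{dt}\Big[(t-\xi)^2v'(t)-2(t-\xi)v(t)\Big].$$
Integrate this from $\max\{\xi,t_*\}$ to 1, and recall that $v'(t_*)=0$. For $\xi\in(0,1]$ we obtain
$$\int h(\xi,t)\,d\mu(t)=\beta_\ell\big[(1-\xi)^2-2v_*(t_*-\xi)_+\big],\qquad \int t^{-2}d\mu(t)=\beta_\ell , \tag{A.4}$$
where the second identity is just $v'(t_*)-v'(1)=1$.

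Hence the $\mu$-average of
$$t^{-2}\sup_{\theta\in\Theta}|(I-A)f|^2+\sum_ih(\xi_i,t)$$
is at most $\beta_\ell R_{\rm wc}(K,\Theta)$. Some $t$ gives a value no larger than the average. Apply (A.3) with this $t$, let $\varepsilon\to0$, and take the infimum over $K$. ∎

### A.3 Proof of Lemma 3.2

Let $B$ be obtained from $B_0=Z^TAZ$ by setting to zero all eigenvalues that are at most $\varepsilon$. Then
$$|(I-A)Zx|\ge|(I-B_0)x|\ge(1-\varepsilon)|(I-B)x|$$
and
$$\|A\|_F^2=\|Z^TA\|_F^2+\|(I-ZZ^T)A\|_F^2\ge\|B\|_F^2+\|(I-ZZ^T)A\|_F^2 .$$
It suffices to find a subspace $\mathcal E$ of dimension $k\operatorname{rank}B$ such that
$$|(I-ZZ^T)Ae|\ge(1-\varepsilon)|e|\qquad\text{for all }e\in\mathcal E. \tag{A.5}$$

Write $Q=\sum_jQ_j$ as at the start of the appendix, and put $A_j=Q_j(I+Q)^{-1}$. Then $A=\sum_jA_j$ and $\operatorname{range}A_j\subset\mathcal U_j$. Define
$$\mathcal E=\Big\{e=\sum_{j\le k}A_jz_j:\ z_1,\dots,z_k\in\operatorname{range}(ZB)\Big\}\subset\mathcal U_{-\ell}.$$

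*Dimension of $\mathcal E$.* For $i\le k$, the term $A_iz_i$ cancels in $Az_i-e$, so $Az_i-e\in\mathcal U_{-i}$. Separation gives
$$\varepsilon|z_i|^2\le z_i^TAz_i=z_i^Te+z_i^T(Az_i-e)\le\delta|z_i|\,(2|e|+|z_i|).$$
As $\delta\le\varepsilon/2$, it follows that
$$|z_i|\le(4\delta/\varepsilon)|e| . \tag{A.6}$$
The map $(z_1,\dots,z_k)\mapsto e$ is therefore injective, and $\dim\mathcal E=k\operatorname{rank}B$.

*Proof of (A.5).* Put $w=(I+Q)^{-1}e$ and $w_j=(I+Q)^{-1}z_j$. We have $\sum_jw^TQ_jw\le w^Te$ and $w_j^TQ_jw_j\le w_j^TQw_j\le|z_j|^2/4$. By the Cauchy–Schwarz inequality,
$$w^Te=\sum_{j\le k}w^TQ_jw_j\le(w^Te)^{1/2}\Big(\frac14\sum_{j\le k}|z_j|^2\Big)^{1/2}.$$
Together with (A.6), this gives
$$e^T(I-A)e=w^Te\le4k(\delta/\varepsilon)^2|e|^2\le(\varepsilon/2)|e|^2 .$$
Consequently, for a unit vector $e\in\mathcal E$,
$$|(I-ZZ^T)Ae|\ge e^T(I-ZZ^T)Ae\ge e^TAe-|Z^Te|\ge1-\varepsilon/2-\delta\ge1-\varepsilon .\qquad∎$$

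### A.4 Proof of Lemma 3.3

By ergodicity, $\Psi^T\Psi/N$ tends almost surely to the regressor covariance $\Gamma$. Identify $\theta\in\mathbb R^n$ with the polynomial $\theta(z)=\sum_\tau\theta_\tau z^{\tau+n_a}$, and put $\Delta_p(z)=(1-pz^m)^d$. Then
$$\theta^T\Gamma\theta'=\langle\theta/\Delta_p,\ \theta'/\Delta_p\rangle ,$$
where the inner product is that of $L^2$ on the unit circle with normalized measure. In particular, $\Gamma\succ0$.

The columns of $F$ correspond to $z^i\Delta_p$, $0\le i<m$. Hence $F^T\Gamma F=I$, which proves $S\to I$.

The vector $x=F^T\Gamma\theta$ consists of the first $m$ Taylor coefficients of $\theta/\Delta_p$. Thus $\theta-Fx$ corresponds to $z^m\zeta(z)$ for a polynomial $\zeta$ of degree less than $dm$, and
$$\theta^T\Gamma\theta=|x|^2+\|\zeta/\Delta_p\|_{L^2}^2\ge c_p^2|\zeta|^2 .$$
Here $|\zeta|$ is the norm of the coefficient vector, and $c_p$ is the minimum of $\|\zeta/\Delta_p\|_{L^2}$ over such polynomials with $|\zeta|=1$.

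We claim that $c_p\to\infty$ as $p\to1$. Otherwise, compactness and Fatou's lemma give a nonzero $\zeta$ of degree less than $dm$ with $\zeta/(1-z^m)^d\in L^2$. This $\zeta$ would have $dm$ zeros, counted with multiplicity, which is impossible.

Now let $\theta$ vanish on $\mathcal T_j$. The coefficient of $z^{i+lm}$ in $Fx$ is $\binom dl(-p)^lx_i$, and $\mathcal T_j$ meets every residue class modulo $m$. Hence $|\zeta|\ge p^d|x|$, and
$$|F^T\Gamma\theta|\le(p^dc_p)^{-1}(\theta^T\Gamma\theta)^{1/2}.$$
For $p$ close to 1, the factor $(p^dc_p)^{-1}$ is below $\delta$.

Finally, the maximum of $|Z^T\Psi\theta|/|\Psi\theta|$ over nonzero $\theta$ vanishing on $\mathcal T_j$ is a continuous function of $\Psi^T\Psi/N$ near $\Gamma$. It is therefore below $\delta$ for all large $N$. ∎

### A.5 Proof of Theorem 3.2

**Reduction.** For $x\in\mathbb R^m$, put $\theta_x=\sigma N^{-1/2}Fx$, so that $f=ZSx$. By (4), $\sqrt R$ is 1-Lipschitz in $f$, uniformly in $K$.

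Fix $\varepsilon\in(0,1)$. By Lemmas 3.2 and 3.3, the following holds for slow plants: every $K\in\mathcal K_{\rm bd}$ has a matrix $0\preceq B\preceq I$ with
$$\sqrt{R(K,\theta_x)}\ge(1-\varepsilon)\sqrt{\rho(B,x)}-\varepsilon|x|\qquad\text{for all }x . \tag{A.7}$$

For $K_\Lambda$ we have $Q=ZS\Lambda SZ^T$. Hence, uniformly for $x$ in bounded sets,
$$R(K_\Lambda,\theta_x)\longrightarrow\rho_\Lambda(x):=|(I+\Lambda)^{-1}x|^2+\|\Lambda(I+\Lambda)^{-1}\|_F^2 .$$
In each part below, $x$ ranges over a bounded set chosen before $\varepsilon$. It therefore suffices to compare $\rho$ with $\rho_\Lambda$, and then take $\varepsilon$ small. Let $a_1\ge\dots\ge a_m$ be the eigenvalues of $B$.

**Part (a).** Let $x$ have independent, equally likely entries $\pm\sqrt{\lambda_*}$. Then $\mathbb E\theta_x\theta_x^T=K_\Lambda$, and
$$\mathbb E\rho(B,x)=\sum_i\big[\lambda_*(1-a_i)^2+a_i^2+k\mathbf 1\{a_i>0\}\big]\ge m\psi(\lambda_*)=m\lambda_* .$$
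On the other hand, $\mathbb E\rho_\Lambda(x)=m\lambda_*/\alpha_\ell$.

**Part (c).** Here $\rho_\Lambda(x)=(x^2+k)/\gamma_\ell$. If $B\ne0$, then $\rho(B,0)\ge k=\gamma_\ell\rho_\Lambda(0)$. If $B=0$, then $\rho(B,x)=x^2$, which exceeds $C\rho_\Lambda(x)$ at a fixed, sufficiently large $x$.

**Part (b).** We first construct a measure against which no threshold does well. Put $d\pi=-\xi^{-1}v''(\xi)\,d\xi$ on $[t_*,1]$, and $L=v_*/t_*^2$. By (6),
$$\big(kt^2+(t-\xi)^2\big)\frac{v''(\xi)}{\xi}=\frac d{d\xi}\Big[\frac{(t-\xi)^2}{\xi}v'(\xi)+\Big(\frac{t^2}{\xi^2}-1\Big)v(\xi)\Big].$$
Integrating from $t_*$ to $t$ gives equality in
$$\frac{v_*}{t^2}+\int h(\xi,t)\,d\pi(\xi)\ge L \tag{A.8}$$
for $t\in[t_*,1]$. For $0<t<t_*$, the first term alone exceeds $L$. Integrating the equality against $\mu$ and using (A.4), we obtain
$$v_*+\int(1-\xi)^2d\pi(\xi)=L/\beta_\ell . \tag{A.9}$$

Next we discretize $\pi$. For an integer $M\ge1$, put $c=M/\pi([t_*,1])$. Choose $t_*=\xi_0<\xi_1<\dots<\xi_M=1$ so that each interval has mass $1/c$. Let $m=\max\{M,\lceil cL\rceil\}$, and set $\xi_i=1$ for $M<i\le m$.

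Both $(1-\xi)^2$ and $h(\xi,t)$ are nonincreasing in $\xi$, and $0\le h\le\ell$. Therefore
$$\sum_{i=1}^m(1-\xi_i)^2\le c\int(1-\xi)^2d\pi,\qquad \sum_{i=1}^mh(\xi_i,t)\ge c\int h(\xi,t)\,d\pi-\ell . \tag{A.10}$$

Define
$$r=\sqrt{cv_*},\qquad D=r\operatorname{diag}(1/\xi_i)_{i=1}^m,\qquad \Lambda=\operatorname{diag}(1/\xi_i-1)_{i=1}^m .$$
Then $I-(I+\Lambda)^{-1}$ is a filter of Pinsker's form [9] for the ellipsoid $\{Dw:|w|\le1\}$. By (A.9) and (A.10),
$$\sup_{|w|\le1}\rho_\Lambda(Dw)=r^2+\sum_{i=1}^m(1-\xi_i)^2\le cL/\beta_\ell .$$

Now take any $0\preceq B\preceq I$, and put $s=\|(I-B)D\|$. Then $(I-B)^2\preceq s^2D^{-2}$. Weyl's monotonicity theorem gives $1-a_i\le s\xi_i/r$ for every $i$. There are two cases.

- If $s<r$, then $B$ has full rank, so $\rho(B,x)\ge km\ge cL$ for every $x$.
- If $s\ge r$, put $t=r/s\in(0,1]$. Then $a_i\ge1-\xi_i/t$, and (A.8) and (A.10) give
$$\sup_{|w|\le1}\rho(B,Dw)\ge\frac{cv_*}{t^2}+\sum_{i=1}^mh(\xi_i,t)\ge cL-\ell .$$

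The ratio of the two suprema is thus at least $\beta_\ell\big(1-\ell/(cL)\big)$, which exceeds $C$ for large $M$. ∎

### A.6 Proof of Proposition 3.1

Let $\Pi_j$ be the orthogonal projection onto $\mathcal U_j$. Given $K$, put $T'=\sum_j\Pi_jT\Pi_j$. For every vector $x$,
$$x^TTx=\Big|\sum_jT^{1/2}\Pi_jx\Big|^2\le\ell\,x^TT'x .$$
By orthogonality, $Q'=(I+T')^{1/2}-I$ arises from a block-diagonal kernel. By (A.2), its matrix $A'$ satisfies
$$(I-A')^2\preceq\ell(I-A)^2,\qquad \|A'\|_F^2=\sum_j\operatorname{tr}\chi(\Pi_jT\Pi_j)\le\ell\|A\|_F^2 .$$
This proves the pointwise bound, which implies the other two.

For sharpness, take a single system with $|\Pi_jf|^2=\lambda$ for every $j$. The risk of a block-diagonal kernel splits over the blocks, so by (5) it is at least $\ell\lambda/(1+\lambda)$. The optimal kernel has risk below 1. Let $\lambda\to\infty$. ∎

### A.7 Proof of Proposition 3.2

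**Part (a).** We have $\mathbb E(\hat\theta_\Sigma-\theta)Y^T=0$. Hence, for every weight,
$$R_W(K,\Sigma)-R_W(\Sigma,\Sigma)=\mathbb E(\hat\theta_K-\hat\theta_\Sigma)^TW(\hat\theta_K-\hat\theta_\Sigma).$$
Comparing with the weight $\Psi^T\Psi$, this excess is at most $\kappa c\sigma^2\big(R_{\rm av}(K,\Sigma)-R_{\rm av}(\Sigma,\Sigma)\big)$. By Theorem 3.1(a), its infimum over $\mathcal K_{\rm bd}$ is at most
$$\kappa\lambda_*c\sigma^2R_{\rm av}(\Sigma,\Sigma)\le\kappa\lambda_*R_W(\Sigma,\Sigma).$$

**Part (b).** Put $J=\Psi^T\Psi/\sigma^2$. The almost sure limit of $\sigma^2J/N$ has eigenvalues $1/(1-p)$ and $1/(1+p)$, and $\theta$ is an eigenvector for the first. The optimal kernel has risk
$$|\theta|^2/(1+\theta^TJ\theta)\sim\sigma^2(1-p)/N .$$

A diagonal kernel $K$ has risk $|e|^2+\operatorname{tr}(MJ^{-1}M^T)$, where
$$e=(I+KJ)^{-1}\theta,\qquad M=I-(I+KJ)^{-1}.$$
Taking $K=\tau I$ with $\tau\to\infty$ shows that the infimum is at most $\operatorname{tr}J^{-1}\sim2\sigma^2/N$.

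Choose diagonal kernels within $N^{-2}$ of the infimum. Then $|e|=O(N^{-1/2})$ and $|Je|=O(N^{1/2})$. Since $KJe=\theta-e\to(1,1)^T$, we get $\|K^{-1}\|=O(N^{1/2})$. Hence $(KJ)^{-1}\to0$ and $M\to I$.

The infimum is therefore asymptotic to $2\sigma^2/N$, and the ratio tends to $2/(1-p)=1+\kappa$. ∎
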